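# A Short Proof of Janowitz's Characterization of Single-Linkage Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Janowitz showed that, on a finite set, single linkage is the only idempotent, isotone cluster method whose image is the set of all ultrametrics. A self-contained proof is given in two short steps. It uses neither the correspondence between ultrametrics and hierarchies nor the existence of a largest ultrametric below the data.

# 1 Introduction

A hierarchical cluster method turns the dissimilarities among finitely many objects into an ultrametric. Jardine and Sibson [6] gave a list of requirements that, among such methods, only single linkage meets. Continuity was on the list and drew much of the ensuing criticism. Janowitz [4, Theorem 3.8] showed that continuity is not responsible: once the image is the set of all ultrametrics, idempotence and isotonicity already force single linkage. We give a shorter proof of that theorem, including existence, uniqueness and the explicit rule, with no added hypothesis.

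The proof in [4] is the only one we know of the full statement. It shows that any method with the stated properties sends a dissimilarity $d$ to the largest ultrametric below $d$, usually called the *subdominant* ultrametric. It then identifies this ultrametric with single linkage, by way of an order-reversing correspondence between dissimilarities and nested families of relations. (We have not been able to consult the later book [5].)

The closest subsequent results assume in addition that the output lies below the input. Zhu, Guralnik, Wang, Li and Moran [7, Section 2.2.1] characterize single linkage on semimetrics under this assumption, starting from its description as the subdominant ultrametric. Culbertson, Guralnik and Stiller [3] treat more general images under the same assumption, and construct their methods as suprema.

All three treatments thus pass through a largest element below the data. The point of this note is that this step can be omitted, together with the apparatus that supports it. Three ingredients remain, and each has an earlier source:

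- an ultrametric with just one small value, from the proof of [4, Lemma 2.11];
- a one-line comparison of two methods, from [3, Proposition 23];
- the classical chain formula for single linkage, found for instance in [1].

Everything needed about them is proved here. The gain is one of economy, with no new technique, and we cannot exclude that others have noticed the same shortcut.

Section 2 contains only definitions. The proof is in Section 3, followed by a comparison with [4] and an example showing why its one auxiliary construction is needed. Section 4 recovers continuity as a consequence.

# 2 Background Material

We use the terminology of [4]. Let $P$ be a finite nonempty set. A *dissimilarity coefficient* (DC) is a function $d : P \times P \to [0,\infty)$ such that, for all $x,y \in P$,

**(D)** $d(x,x) = 0$ and $d(x,y) = d(y,x)$.

It is an *ultrametric* if also, for all $x,y,z \in P$,

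**(U)** $d(x,y) \leq \max\{d(x,z), d(z,y)\}$.

Distinct objects may have dissimilarity $0$. Write $C(P)$ for the set of DCs, ordered pointwise, and $U(P)$ for the set of ultrametrics. For $h \geq 0$, put

$$Td(h) = \{(x,y) : d(x,y) \leq h\}.$$

These relations determine $d$, since $d(x,y)$ is the least $h$ with $(x,y) \in Td(h)$.

**Definition 2.1** A *chain* from $a$ to $b$ is a sequence $a = x_0, x_1, \ldots, x_n = b$ in $P$, with $n \geq 1$ and repetitions allowed. Its *steps* are the pairs $(x_{i-1}, x_i)$. The *transitive closure* $\gamma(R)$ of a relation $R$ consists of the pairs joined by a chain with all its steps in $R$.

**Definition 2.2** A *cluster method* is a map $F : C(P) \to C(P)$. It is *idempotent* if $F \circ F = F$, and *isotone* if $d \leq d'$ implies $F(d) \leq F(d')$.

# 3 The Characterization of Single Linkage

An idempotent map fixes every member of its image. Conversely, a map that takes its values in a set and fixes every member of that set is idempotent, with that set as its image. The hypotheses of the theorem therefore amount to two conditions.

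*Condition* A. *Retraction.* Each $F(d)$ is an ultrametric, and $F(u) = u$ for each ultrametric $u$.

*Condition* B. *Isotonicity.* If $d \leq d'$, then $F(d) \leq F(d')$.

**Theorem 3.1** (Janowitz) *Let $P$ be finite and nonempty. Exactly one cluster method on $P$ is idempotent, is isotone, and has image $U(P)$. This method $S$ is given by*

$$[TS(d)](h) = \gamma(Td(h)) \quad \text{for all } d \in C(P) \text{ and } h \geq 0. \tag{3.1}$$

**Proof:** *Uniqueness.* Let $F$ satisfy Conditions A and B, let $d$ be a DC with largest value $M$, and let $a \neq b$. Form $u \geq d$ by keeping the value of $d$ on $\{a,b\}$ and raising its value on every other pair of distinct objects to $M$. Then $u$ is an ultrametric. Indeed, (U) is trivial if two of $x,y,z$ coincide; otherwise one of $\{x,z\}$ and $\{z,y\}$ differs from $\{a,b\}$, so the right side is $M$. Hence $F(d) \leq F(u) = u$, and in particular $F(d)(a,b) \leq d(a,b)$. As $a,b$ were arbitrary,

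$$F(d) \leq d. \tag{3.2}$$

If $G$ also satisfies Conditions A and B, applying $G$ to (3.2) gives

$$F(d) = G(F(d)) \leq G(d).$$

Interchanging $F$ and $G$ shows that $F = G$.

*Existence.* Put

$$S(d)(a,b) = \min_{a = x_0, \ldots, x_n = b} \ \max_{1 \leq i \leq n} d(x_{i-1}, x_i). \tag{3.3}$$

The minimum is over all chains from $a$ to $b$, and is attained because $d$ has finitely many values. The chain $a,a$ and the reversal of chains show that $S(d)$ is a DC. Condition B is immediate from (3.3). So is (3.1), since $S(d)(a,b) \leq h$ says that some chain from $a$ to $b$ has all its steps in $Td(h)$. Following an optimal chain from $x$ to $z$ by an optimal chain from $z$ to $y$ proves (U) for $S(d)$. Finally, if $u$ is an ultrametric, repeated use of (U) gives $u(a,b) \leq \max_i u(x_{i-1},x_i)$ for every chain from $a$ to $b$. The one-step chain is then optimal, so $S(u) = u$. This verifies Condition A. ∎

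The maximality property on which the earlier argument rests, [4, Theorem 3.5(1)], now comes as a by-product.

**Corollary 3.2** *Let $F$ be an idempotent, isotone cluster method whose image $Z$ contains $U(P)$. Then $F(d)$ is the largest member of $Z$ below $d$. In particular, $S(d)$ is the subdominant ultrametric of $d$.*

**Proof:** The derivation of (3.2) used only that $F$ is isotone and fixes ultrametrics, so $F(d) \leq d$. If $z \in Z$ and $z \leq d$, then $z = F(z) \leq F(d)$. ∎

**Remark 3.3** The table records what has become of each stage of the original proof. Several of these results also serve other purposes in [4].

| Stage in [4] | In the proof above |
|---|---|
| Correspondence between DCs and stratified clusterings (Lemmas 2.3–2.7, Theorem 2.8) | Not used; (3.3) defines a DC directly |
| Every DC is a meet of ultrametrics, whence $F(d) \leq d$ (Lemmas 2.11, 3.4) | Kept, as the single comparison $d \leq u$ |
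| Equivalence of isotonicity with the optimality axiom (Lemma 3.2) | Not used |
| Description of methods by relative maxima (Lemma 3.3, Theorem 3.5, Remark 3.7) | Replaced by $F(d) = G(F(d)) \leq G(d)$ |
| Maximality of single linkage (discussion before Theorem 3.8) | Replaced by the check that $S(u) = u$ |

**Remark 3.4** The uniqueness argument applies $F$ and $G$ only to $d$ and to ultrametrics. Theorem 3.1 therefore holds, with the same proof, for methods defined on any set $D$ with $U(P) \subseteq D \subseteq C(P)$. Taking $D$ to be the set of semimetrics shows that the hypothesis $F(d) \leq d$ in the characterization of [7] is redundant.

The only auxiliary object in the proof is the ultrametric $u$, in which one prescribed pair is closest. The next example shows that something of this kind is required when $|P| \geq 3$.

**Example 3.5** Let $|P| \geq 3$ and fix $a \neq b$. Let $m(d)$ be the least value of $d$ on the pairs of distinct objects other than $\{a,b\}$. Obtain $d^+$ from $d$ by changing its value on $\{a,b\}$ to $\max\{d(a,b), m(d)\}$, and put $H(d) = S(d^+)$. Then $H$ is isotone, has ultrametric values, and fixes every ultrametric $u$ with $u(a,b) \geq m(u)$.

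The method $H$ is also idempotent. To see this, let $w = H(d)$. Since $d^+$ is at least $m(d)$ on all pairs of distinct objects, (3.3) gives $w(a,b) \geq m(d)$. Since $w \leq d^+$, we have $m(w) \leq m(d)$. Thus $w(a,b) \geq m(w)$, and $H(w) = w$.

Yet $H \neq S$. If $d$ is $0$ on $\{a,b\}$ and $1$ on the other pairs of distinct objects, then $H(d)(a,b) = 1$ and $S(d)(a,b) = 0$. So uniqueness fails if the requirement $F(u) = u$ is waived just for the ultrametrics in which $\{a,b\}$ is the unique closest pair.

# 4 Continuity as a Consequence

Continuity played no part in Section 3. To recover it, measure the distance between DCs by

$$\Delta_0(d,d') = \max_{x,y \in P} |d(x,y) - d'(x,y)|,$$

and for $k > 0$ let $\psi_k(h) = \max\{0, h-k\}$.

Theorem 4.3 of [4], stated there without proof, asserts the continuity of every idempotent, isotone method that commutes with positive scalings and with the maps $\psi_k$. Idempotence and scaling can both be dropped. The argument adapts the one that Crandall and Tartar [2] use for order-preserving maps that commute with the addition of constants.

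**Theorem 4.1** *Let $F$ be an isotone cluster method with $F(\psi_k \circ d) = \psi_k \circ F(d)$ for all DCs $d$ and all $k > 0$. Then $\Delta_0(F(d), F(d')) \leq \Delta_0(d,d')$ for all DCs $d, d'$.*

**Proof:** We may assume that $k = \Delta_0(d,d')$ is positive. Then $\psi_k \circ d \leq d'$, so

$$\psi_k \circ F(d) = F(\psi_k \circ d) \leq F(d').$$

Thus $F(d)(x,y) - k \leq F(d')(x,y)$ for all $x,y$. Now interchange $d$ and $d'$. ∎

This yields the familiar continuity of single linkage (compare [1], [6]).

**Corollary 4.2** *The method $S$ of Theorem 3.1 satisfies $\Delta_0(S(d), S(d')) \leq \Delta_0(d,d')$ for all DCs $d,d'$.*

**Proof:** Being nondecreasing, $\psi_k$ commutes with the maximum and the minimum in (3.3). Theorem 4.1 therefore applies. ∎

# 5 Conclusion

Janowitz's theorem rests on two facts. An isotone method that fixes all ultrametrics cannot increase any dissimilarity, so two such methods with ultrametric values each lie below the other. The chain formula supplies one such method. The maximality and the continuity of single linkage both follow afterwards, and neither is needed to characterize it.
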